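# Rigidity of the Schur decomposition in random networks with independent synapses of equal variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schur decomposition rewrites a recurrent network of $N$ neurons as a feedforward one. It does so in a different way for every ordering of the eigenvalues, and the Gaussian calculation that gives its statistics is unavailable for discrete weights. Here we study real connectivity matrices that obey the circular law and whose entries are independent, centred, uniformly small and of equal variance, up to a negligible perturbation. Examples are all centred i.i.d. matrices of finite variance, and binary excitatory–inhibitory networks with two equal populations and fixed connection probability. We prove that, simultaneously for all invariant subspaces, a subspace is determined by the macroscopic distribution of its eigenvalues, up to a vanishing error in normalised Frobenius norm. Every almost invariant subspace is close to an invariant one. It follows that in every ordering the Schur triangle has, up to a negligible perturbation, the limiting moments of a triangle of independent Gaussian couplings. The results are asymptotic, and no rate is obtained.

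## 1. Introduction

A recurrent circuit can pass activity down a sequence of orthogonal patterns as if it were a feedforward chain. This hidden structure has been used to explain fast amplification in cortex [2] and short-term memory without attractors [3, 4]. It is read off from the Schur decomposition
$$U^*WU=\Lambda+T$$
of the connectivity matrix, with $U$ unitary, $\Lambda$ diagonal and $T$ strictly triangular. We take $T$ upper triangular.

Consider the dynamics $dx=(M-1)x\,ds+\sqrt2\,d\xi$, started from rest. At time $s_*$ the mean variance per unit, minus one, is
$$A_{s_*}(M)=\frac2N\int_0^{s_*}e^{-2s}\,\|e^{sM}\|_F^2\,ds-1. \tag{1}$$
Hennequin, Vogels and Gerstner [1] proposed $A_\infty(T)$ as a measure of purely nonnormal amplification. They computed it for random balanced networks by treating the entries of $T$ as independent, which they supported by simulations. They also noted that the Schur basis is not unique.

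Two questions therefore underlie their calculation. How much of the hidden feedforward network belongs to $W$, and how much to the choice of basis? And could a well-chosen basis reveal a structure that the default one misses? The second has become a practical question, since Lanine, Akobian and Cayco-Gajic [5] now search approximate Schur forms for chains and modules.

For Gaussian weights, and an ordering chosen from the eigenvalues alone, $T$ has independent Gaussian entries [6, 7]. Dykema and Haagerup studied the limiting operators and constructed invariant subspaces for them [8, 9]. Haagerup and Schultz attached an invariant subspace to each region of the plane, for any operator in a II$_1$ factor [10]. Angles between eigenvectors or spectral subspaces are studied in [11–13]. None of these results covers an arbitrary selection of eigenvalues of a discrete random matrix. Such a selection may depend on all the weights and need not correspond to any region.

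Here we answer both questions at the macroscopic level, for independent weights of equal variance. We compute how much volume the eigenspaces inside an invariant subspace lose by being non-orthogonal. In a thin layer of the Schur form, this loss is a strictly convex function of the density of the selected eigenvalues. It is also asymptotically submodular, and the two properties together force invariant subspaces to be nested wherever their densities are. Beyond limiting moments, the volume calculation needs only one operator norm bound. That bound passes from Gaussian to discrete weights by a theorem of Brailovskaya and van Handel [14].

## 2. Separating the network from the choice of Schur basis

Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|A\|_s=(\operatorname{tr}|A|^s)^{1/s}$. Let $\|A\|$ be the operator norm and $\mu$ the uniform probability measure on the unit disc. We consider $W=X+B$ under three assumptions.

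- **(H1)** The entries of $X$ are real and independent, with mean $0$ and variance $1/N$. They are bounded by constants $b_N$ with $b_N\log^2N\to0$.
- **(H2)** The matrix $B$ may depend on $X$. We have $\|B\|_1\to0$ in probability, and $\|B\|_2$ is bounded by a constant with probability tending to one.
- **(H3)** The eigenvalue distribution of $W$ tends to $\mu$ in probability.

In the balanced network of [1], a weight equals $\pm w_0/\sqrt N$ with fixed probability $p$ and is zero otherwise. The sign is set by the presynaptic neuron, and half of the neurons are excitatory. We scale so that $w_0^2p(1-p)=1$. Then $B=\mathbb EW$ has rank one, and (H3) follows from [15] and its appendix.

Subtracting row averages, as is also done in [1], changes only $B$ and preserves (H2). For that variant we leave (H3) as an assumption; see [16] for the i.i.d. case.

Any i.i.d. real matrix with centred entries of unit variance, divided by $\sqrt N$, is also covered. To obtain $X$, truncate the entries at $N^{1/4}$, recentre and rescale. Assumption (H3) is again [15].

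Call an orthogonal projection $P$ on $\mathbb C^N$ *$\delta$-invariant* if $\|(1-P)WP\|_1\le\delta$, and *invariant* if this norm is zero. For invariant $P$, let $\mu_P$ give mass $1/N$ to each eigenvalue of $W$ on the range of $P$. Let $d$ be the bounded Lipschitz distance between measures.

**Theorem 1.** *Assume (H1)–(H3). For every $\eta>0$ there is $\delta>0$ such that, with probability tending to one, the following statements hold for all projections simultaneously.*

1. *If $P,P'$ are invariant and $d(\mu_P,\mu_{P'})\le\delta$, then $\|P-P'\|_2\le\eta$.*
2. *If $P$ is $\delta$-invariant, there is an invariant $P'$ with $\|P-P'\|_2\le\eta$.*
3. *If $P\le P'$ are $\delta$-invariant, then*
$$\Big|\,\|PX(1-P')\|_2^2-\operatorname{tr}P\,\operatorname{tr}(1-P')\Big|\le\eta .$$

For example, suppose the spectrum is simple and split it in two by fair coin tosses. The two sets of eigenvectors span complementary subspaces, yet by part 1 these subspaces asymptotically coincide. Likewise, two independent random orderings of the eigenvalues give asymptotically the same hierarchy of Schur modes. Part 3 says that in every approximately triangular form, the power of $X$ is spread evenly over the triangle.

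For the next statement, let $t_\infty$ be the limit in $*$-moments of strictly triangular matrices with i.i.d. complex Gaussian entries of variance $1/N$ [8]. Given a Schur decomposition, put $T'=U^*XU-\Lambda'$, where $\Lambda'$ is $\Lambda$ with entries of modulus above $2$ set to zero.

**Theorem 2.** *Assume (H1)–(H3). In probability, and uniformly over all Schur decompositions of $W$, we have $\|T-T'\|_1\to0$, and each $*$-moment of $T'$ tends to that of $t_\infty$.*

*If $B=0$, the $*$-moments of $T$ itself converge. In that case, for all $R>0$ and $s_*<\infty$,*
$$A_{s_*}(RT)\to2\int_0^{s_*}e^{-2s}\sum_{k\ge0}\frac{(Rs)^{2k}}{k!^2\,(k+1)!}\,ds-1, \tag{2}$$
*with the same uniformity. If moreover $R<1/4$, this also holds for $s_*=\infty$.*

At $s_*=\infty$ the right side of (2) is $\sum_{k\ge1}\binom{2k}{k}(R^2/4)^k/(k+1)!$. This is the value found in [1] for an independent triangle.

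## 3. Invariant subspaces in the large-network limit

### Typical sequences

Three operators on $(M_N(\mathbb C),\|\cdot\|_2)$ will matter:
$$\xi\mapsto X\xi,\qquad \xi\mapsto\xi X,\qquad \xi\mapsto\operatorname{tr}(\xi)1 .$$
A *test operator* $\mathcal F(X)$ is a polynomial in these operators and their adjoints, with matrix coefficients of fixed size.

Let $G_N$ be independent matrices with i.i.d. real $\mathcal N(0,1/N)$ entries. By the zero–one law, $\limsup\|\mathcal F(G_N)\|$ is almost surely a constant, which we call $\|\mathcal F\|_G$. Appendix A shows that almost surely
$$\limsup_N\|\mathcal F(X_N)\|\le\|\mathcal F\|_G\qquad\text{for every }\mathcal F. \tag{3}$$

By the usual moment method, $X$ also converges in $*$-moments, in probability, to a circular operator. Call a deterministic sequence of realisations of increasing size *typical* if it has this limit, satisfies (3), and satisfies (H2) and (H3) as ordinary limits.

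Countably many conditions suffice for typicality, and each holds to any given accuracy with probability tending to one. If either theorem failed, a diagonal choice would therefore give a typical sequence of counterexamples, with $\delta\to0$ in the case of Theorem 1. From now on we fix a typical sequence.

Fix a free ultrafilter $\omega$. Let $(\mathcal M,\tau)$ be the tracial ultraproduct of the matrix algebras. Its elements $[A_N]$ are norm-bounded sequences, modulo those with $\lim_\omega\|A_N\|_2=0$. The element $w=[X_N]$ is circular. We also use the ultrapower $\mathcal M^\omega\supset\mathcal M$. Both algebras are II$_1$ factors.

### Spectral densities

Let $\mathcal L$ be the lattice of projections $p\in\mathcal M^\omega$ with $wp=pwp$. Let $\nu_p$ be the Brown measure of $pwp$, normalised to have mass $\tau(p)$. It is defined by
$$\int\log|z-\lambda|\,d\nu_p(\lambda)=\tau\big(p\log|p(w-z)p|\big).$$
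Brown measures add over block triangular decompositions [17]. Hence $\nu_p=\theta_p\mu$ for a density $0\le\theta_p\le1$ that increases with $p$.

The Haagerup–Schultz theorem [10] gives, for each Borel set $\Omega$, a largest invariant projection $E(\Omega)$ whose Brown measure is concentrated on $\Omega$. It has trace $\mu(\Omega)$ and lies in the von Neumann algebra generated by $w$. We call it the *spectral projection* of $\Omega$, and use the same term for other operators.

By maximality, $p\wedge E(\Omega)$ is the spectral projection of $pwp$, so its trace is $\nu_p(\Omega)$. The identity $\tau(p\vee q)+\tau(p\wedge q)=\tau(p)+\tau(q)$, applied to $p\wedge E(\Omega)$ and $q\wedge E(\Omega)$, gives $\nu_{p\vee q}+\nu_{p\wedge q}\ge\nu_p+\nu_q$. The total masses agree, so
$$\theta_{p\vee q}+\theta_{p\wedge q}=\theta_p+\theta_q. \tag{4}$$

**Lemma 3.** *If $p=[P_N]$ with $P_N$ invariant for $W_N$, then $p\in\mathcal L$ and $\nu_p=\lim_\omega\mu_{P_N}$. If $p=[p_n]\in\mathcal M^\omega$ with $p_n\in\mathcal L\cap\mathcal M$, then $\nu_p=\lim_\omega\nu_{p_n}$.*

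*Proof.* Invariance follows from (H2). For $s>0$,
$$\int\log|z-\lambda|\,d\mu_{P_N}\le\operatorname{tr}\Big[P_N\log\big(|P_N(X_N-z)P_N|+s\big)\Big]+\frac{\|B_N\|_1}{s}.$$
The eigenvalue measures have bounded second moments, so their potentials converge in $L^1_{\rm loc}$ along $\omega$. Take this limit and then let $s\to0$. The potential of $\lim_\omega\mu_{P_N}$ is then at most that of $\nu_p$, almost everywhere.

The same inequality holds for the complementary diagonal block. When the two inequalities are added, both sides become the potential of $\mu$. Each is therefore an equality. The second statement has the same proof. ∎

The first statement applies equally to any bounded matrix model whose eigenvalue distribution tends to the Brown measure of its limit.

### Gaussian triangular layers

Let $\nu$ be a compactly supported measure of mass $t\le1$ without atoms. Consider upper triangular matrices of size $\lfloor tN\rfloor$, with i.i.d. diagonal entries of law $\nu/t$ and independent complex Gaussian entries of variance $1/N$ above the diagonal. An operator in a corner of trace $t$ is called $\mathrm{DT}(\nu)$ if it has their limiting $*$-moments.

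We use the following facts from [8]. A $\mathrm{DT}(\nu)$ operator $Z$ has Brown measure $\nu$ and spectrum $\operatorname{supp}\nu$. Its $*$-moments depend continuously on the moments of $\nu$, and
$$\|Z-z\|\le\max_{\lambda\in\operatorname{supp}\nu}|\lambda-z|+2\sqrt t. \tag{5}$$
The circular operator is $\mathrm{DT}(\mu)$.

For an operator $a$ from a projection $e$ to a projection of equal trace, write $\Delta(a)=\exp\tau(e\log|a|)$. This determinant is multiplicative and factorises over block triangular operators [17].

For projections $p_1,\dots,p_k$, let $\Gamma=(p_ip_j)_{i,j}$ be their Gram operator on $\bigoplus p_i$, with trace $\operatorname{Tr}\otimes\tau$. Their *volume loss* is
$$J(p_1,\dots,p_k)=-\log\Delta(\Gamma)\ge0 .$$
For two projections, $J(p_1,p_2)=-\tau\log(1-p_1p_2p_1)\ge\tau(p_1p_2)$.

**Lemma 4.** *Let $Z$ be $\mathrm{DT}(\nu)$, with spectral projections $Q(\Omega)$.*

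*(a) Decompose $Z$ along a finite chain of spectral projections. The diagonal blocks are DT operators with the restricted measures. The blocks above the diagonal are jointly distributed as limits of independent complex Gaussian blocks of entry variance $1/N$. In particular, $\|Q(\Omega)Z(1-Q(\Omega))\|\le2\sqrt t$.*

*(b) For disjoint sets $\Omega_1,\dots,\Omega_k$,*
$$J\big(Q(\Omega_1),\dots,Q(\Omega_k)\big)\le\sum_{i<j}\int_{\Omega_i}\int_{\Omega_j}\frac{d\nu(z)\,d\nu(z')}{|z-z'|^2}. \tag{6}$$

*Proof.* Part (a) is the triangular decomposition of [8]. We recall the argument because (b) uses it too.

In the matrix model, a diagonal block $\left(\begin{smallmatrix}\lambda&u\\0&\lambda'\end{smallmatrix}\right)$ is turned into $\left(\begin{smallmatrix}\lambda'&u\\0&\lambda\end{smallmatrix}\right)$ by a unitary that depends only on this block. This rotation preserves the law of the other Gaussian entries. Given the eigenvalues, the triangle therefore has the same law in each ordering. Sorting the eigenvalues and applying Lemma 3 proves (a).

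For (b), let $f(I)$ be the logarithm of the Gram determinant of the eigenvectors indexed by $I$. Let $I_i$ index the eigenvalues in $\Omega_i$. The finite-dimensional volume loss is $N^{-1}[\sum_if(I_i)-f(\bigcup_iI_i)]$. The bracket telescopes into second differences of $f$, one for each pair $\lambda,\lambda'$ from different sets. Each second difference equals
$$\log\big(1+|u|^2/|\lambda-\lambda'|^2\big),$$
where $u$ couples the pair in an ordering that makes them adjacent. For a single eigenvector this is the product formula of [12, 18].

The conditional expectation of such a term is at most $1/(N|\lambda-\lambda'|^2)$. Sum over pairs and pass to the limit, using Lemma 3 and upper semicontinuity of $\Delta$. ∎

We can now construct one invariant projection for each density. For Borel $\theta:\mathbb C\to[0,1]$, put
$$E_\theta=\Big[E\big(\{z:\operatorname{frac}(n\operatorname{Re}z)<\theta(z)\}\big)\Big]_n\in\mathcal M^\omega. \tag{7}$$
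The indicators of these sets converge weakly to $\theta$, so by Lemma 3 the density of $E_\theta$ is $\theta$. The family increases with $\theta$. Lemma 4(a) passes to the limit along any chain $E_{\theta_0}\le\dots\le E_{\theta_k}$. In particular, the compression of $w$ to $E_{\theta'}-E_\theta$ is $\mathrm{DT}((\theta'-\theta)\mu)$ whenever $\theta\le\theta'$.

We shall prove that $\mathcal L$ contains nothing else.

## 4. Mixing between spectral layers

Limiting moments cannot suffice for this. Two disconnected random networks, each of spectral radius one, also converge together to a circular operator, and either of them supplies an extra invariant subspace. The following property rules out such structure at every scale.

**Proposition 5.** *Let $\theta_0\le\dots\le\theta_k$ be invariant under complex conjugation, and let each take finitely many values on sets whose boundaries have area zero. Put $f_i=E_{\theta_i}-E_{\theta_{i-1}}$ and $t=\max_i\tau(f_i)$. Let $c_{ij}=c_{ji}\ge0$ and $\bar c=\max_i(\sum_jc_{ij}^2)^{1/2}$. Then, for all self-adjoint $\xi_i\in f_i\mathcal M^\omega f_i$,*
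$$\Big|\sum_{i<j}c_{ij}\big[\tau(\xi_iw\xi_jw^*)-\tau(\xi_i)\tau(\xi_j)\big]\Big|\le C\,t\,\bar c\sum_i\tau(\xi_i^2), \tag{8}$$
*where $C$ is an absolute constant.*

The proof is in Appendix A. Two features are essential: the $\xi_i$ may depend arbitrarily on the weights, and $C$ does not deteriorate as the layers become finer.

## 5. Rigidity in thin layers

Fix constants $0\le x<x+\epsilon\le1$. The compression $H$ of $w$ to $E_{x+\epsilon}-E_x$ is $\mathrm{DT}(\epsilon\mu)$. Its spectral projections are
$$Q(\Omega)=E_{x+\epsilon1_\Omega}-E_x .$$

By a *square* we mean an axis-parallel square inside the unit disc that does not meet the real axis. Divide a square $\gamma$ of side $h$ into $m^2$ equal squares $\beta_i$, with centres $z_i$. Put $d_{ij}=m|z_i-z_j|/h$, and set
$$c_{ij}=\begin{cases}|z_i-z_j|^{-2}&\text{if }d_{ij}\ge4,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 6.** *For each $m$ there is $\epsilon_0(m)>0$ with the following property. For $\epsilon\le\epsilon_0(m)$, every square $\gamma$, and all projections $p_i\le Q(\beta_i)$,*
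$$\Big|J(p_1,\dots,p_{m^2})-\sum_{i<j}c_{ij}\,\tau(p_i)\tau(p_j)\Big|\le C\epsilon^2\mu(\gamma), \tag{9}$$
*where $C$ is an absolute constant.*

Appendix B derives this from Proposition 5. The main term in (9) can be as large as $\epsilon^2\mu(\gamma)\log m$, whereas the error has no logarithm. We exploit this by summing over scales.

**Proposition 7.** *For every $\eta>0$ and all sufficiently small $\epsilon$, independently of $x$, any $p,q\in\mathcal L$ lying between $E_x$ and $E_{x+\epsilon}$ satisfy*
$$(\theta_p-\theta_{p\wedge q})(\theta_q-\theta_{p\wedge q})\le\eta\,\epsilon^2\qquad\mu\text{-a.e.} \tag{10}$$

*Proof.* Fix $m$, a thickness $\epsilon\le\epsilon_0(m)$ and a square $\alpha$. Subdivide $\alpha$ repeatedly into $m^2$ equal parts, and call the $l$-th generation $\mathcal D_l$. Put
$$u_p=(\theta_p-x)/\epsilon,\qquad p_\beta=(p-E_x)\wedge Q(\beta).$$
Then $0\le u_p\le1$ and $\tau(p_\beta)=\epsilon\int_\beta u_p\,d\mu$. The map $p\mapsto p_\alpha$ preserves meets, and by (4) it preserves joins.

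*Step 1: the volume loss over $n$ scales.* Let
$$S_n:\bigoplus_{\beta\in\mathcal D_n}Q(\beta)\to Q(\alpha)$$
be the operator that adds the components. It is a product of $n$ steps. Each step adds up the components belonging to the children of each square of one generation. By (6), each step has nonzero determinant. Its source and target have equal trace, so taking preimages is a trace-preserving lattice isomorphism.

For any projection $r\le Q(\alpha)$, invariant or not, define
$$\ell_n(r)=-2\log\Delta\big(S_n:S_n^{-1}r\to r\big).$$
Comparing traces gives $S_n^{-1}p_\alpha=\bigoplus_{\beta\in\mathcal D_n}p_\beta$. Multiplicativity then gives
$$\ell_n(p_\alpha)=\sum_{l<n}\ \sum_{\gamma\in\mathcal D_l}J\big(p_\beta:\beta\in\mathcal D_{l+1},\ \beta\subset\gamma\big).$$
The averages of $u_p$ over the squares of $\mathcal D_l$ converge to $u_p$ in $L^2$. Hence (9) yields, as $n\to\infty$,
$$\frac{\ell_n(p_\alpha)}{n\epsilon^2}=\kappa_m\int_\alpha u_p^2\,d\mu+O(\mu(\alpha))+o(1). \tag{11}$$
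The implied constant is absolute, and
$$\kappa_m=\frac1{\pi m^2}\sum_{i<j,\ d_{ij}\ge4}d_{ij}^{-2}=\log m+O(1).$$

*Step 2: continuity in the rank.* We claim that
$$|\ell_n(r)-\ell_n(r')|\le n\,\varrho(s)\qquad\text{if } r'\le r,\ \ \tau(r-r')\le s, \tag{12}$$
where $\varrho$ does not depend on $n$ and $\varrho(s)\to0$ as $s\to0$.

Consider one step $S$. Its contribution to the difference is $-2\log\Delta$ of the map that it induces between two subquotients of trace at most $s$. This map is a compression of $S$, and its inverse is a compression of $S^{-1}$. Since $\|S\|\le m$, the contribution is bounded in absolute value by
$$\varrho(s)=s\log m^2+\sup_{\tau(e)\le s}\tau\big(e\,|\log S^*S|\big).$$

For a square $\gamma$ of side $h$, the operator $HQ(\gamma)$ is $\mathrm{DT}(\epsilon\mu|_\gamma)$, with mass $\epsilon h^2/\pi$. After recentring and dividing by $h$, its $*$-distribution in the normalised corner does not depend on $\gamma$. So $S^*S$ has the same distribution at every step. Its logarithm is integrable by (6). This proves (12).

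*Step 3: submodularity.* Write $r=p_\alpha$ and $v=q_\alpha$. Given $s>0$, choose $a\in(0,1)$ so small that
$$v'=(r\wedge v)+1_{[a,1]}\big(v(1-r)v\big)$$
satisfies $\tau(v-v')\le s$. Then $r\wedge v'=r\wedge v$ and $\tau(r\vee v-r\vee v')\le s$.

The natural quotient map
$$v'/(r\wedge v)\longrightarrow(r\vee v')/r$$
has singular values at least $\sqrt a$. The corresponding map between the preimages under $S_n$ is a contraction. These two maps form a commuting square with the maps induced by $S_n$. Taking determinants gives
$$\ell_n(r\vee v')-\ell_n(r)\le\ell_n(v')-\ell_n(r\wedge v)+\log(1/a).$$
By (12), replacing $v'$ with $v$ costs at most $2n\varrho(s)$.

Insert (11), let $n\to\infty$, and then let $s\to0$. We obtain
$$\kappa_m\int_\alpha\big(u_{p\vee q}^2+u_{p\wedge q}^2-u_p^2-u_q^2\big)\,d\mu\le C\mu(\alpha).$$
By (4), the integrand equals $2(u_p-u_{p\wedge q})(u_q-u_{p\wedge q})$. Since $\alpha$ is arbitrary, it is at most $C/\kappa_m$ almost everywhere. Choosing $m$ large proves (10). ∎

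## 6. Rigidity in random balanced networks

Overlapping thin layers now determine the whole lattice.

**Theorem 8.** *For every typical sequence and all $p,q\in\mathcal L$,*
$$\theta_{p\wedge q}=\min(\theta_p,\theta_q).$$
*In particular, $p=E_{\theta_p}$.*

*Proof.* Fix $\eta<1/16$, and take $n$ so large that Proposition 7 applies with $\epsilon=2/n$. Put
$$p_j=p\wedge E_{j/n},\qquad g_j=n(\theta_{p_j}-\theta_{p_{j-1}}).$$
By (4), the density of $p_j\vee E_{(j-1)/n}$ is $(j-1+g_j)/n$. Thus $0\le g_j\le1$.

Apply (10) to the two projections $p_{j+1}\vee E_{(j-1)/n}$ and $E_{j/n}$. By the modular law, their meet is $p_j\vee E_{(j-1)/n}$. We get
$$g_{j+1}(1-g_j)\le4\eta .$$

At almost every point $z$, let $j_0$ be the last index with $g_{j_0}(z)\ge2\sqrt\eta$, or zero if there is none. Downward induction gives $g_j(z)\ge1-2\sqrt\eta$ for all $j<j_0$. Therefore
$$\big|\theta_{p_j}(z)-\min(j,j_0)/n\big|\le2\sqrt\eta+1/n\qquad(0\le j\le n).$$
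The case $j=n$ compares $j_0/n$ with $\theta_p(z)$. Letting $\eta\to0$ and $n\to\infty$, we find
$$\theta_{p\wedge E_y}=\min(\theta_p,y)\qquad\text{for every rational }y\in[0,1].$$

The same holds for $q$. By (4),
$$\theta_{p\wedge q}\ge\min(\theta_p,y)+\min(\theta_q,y)-y .$$
The right side equals $y$ wherever $y\le\min(\theta_p,\theta_q)$. This proves the formula, since the opposite inequality follows from monotonicity. If $\theta_p=\theta_q$, then $p$, $q$ and $p\wedge q$ have equal trace, so $p=q$. ∎

**Proof of Theorem 1.** Take a typical sequence of counterexamples with $\delta\to0$. By (H2), the projections involved define elements of $\mathcal L$.

In part 1, Lemma 3 shows that $[P_N]$ and $[P'_N]$ have the same density. They are therefore equal, which means $\lim_\omega\|P_N-P'_N\|_2=0$.

In part 2, let $p=[P_N]$. Since $\nu_p\le\mu$, assumption (H3) lets us select eigenvalues of $W_N$ whose counting measures, divided by $N$, tend to $\nu_p$. A Schur decomposition that lists them first gives invariant projections $P'_N$. Lemma 3 and Theorem 8 give $[P'_N]=p$.

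In part 3, the two limits form a chain $E_\theta\le E_{\theta'}$. By Lemma 4(a), the block $E_\theta w(1-E_{\theta'})$ has squared $2$-norm $\tau(E_\theta)\,\tau(1-E_{\theta'})$.

Each conclusion contradicts the choice of counterexamples. ∎

**Proof of Theorem 2.** Choose any Schur decompositions along a typical sequence. By (H3), the matrix $\Lambda-\Lambda'$ has rank $o(N)$. Also $\|\Lambda\|_2\le\|W\|_2=O(1)$. Hence $\|T-T'\|_1\to0$.

Put $t'=[UT'U^*]$ and $\lambda=[U\Lambda'U^*]$, so that $w=\lambda+t'$. Since $T$ has zero diagonal, $\tau(t'\lambda^*)=0$. Thus
$$\|t'\|_2^2=1-\int|z|^2\,d\mu=\tfrac12 .$$

Split the Schur basis into $n$ consecutive groups of asymptotically equal size, with limiting projections $e_1,\dots,e_n$. By Theorem 8, their partial sums form a chain in the family (7). By Lemma 4(a), the operator
$$t^{(n)}=\sum_{i<j}e_iwe_j=\sum_{i<j}e_it'e_j$$
has the $*$-distribution of the corresponding block truncation of $t_\infty$. In particular, $\|t^{(n)}\|\le4$ and $\|t^{(n)}\|_2^2=\frac12-\frac1{2n}$. Orthogonality gives $\|t'-t^{(n)}\|_2^2=\frac1{2n}$. Letting $n\to\infty$ shows that $t'$ and $t_\infty$ have the same $*$-moments.

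If $B=0$, then (3) gives $\|T\|\le2\|X\|\le4+o(1)$, so $T$ has the same limit as $T'$. We have $\tau(t_\infty^{*k}t_\infty^l)=\delta_{kl}/(k+1)!$ [8]. Expanding the exponential in (1) gives (2). For $R<1/4$, the norm bound permits dominated convergence up to $s_*=\infty$. ∎

## 7. Discussion

A network with simple spectrum has $2^N$ invariant subspaces. Under (H1)–(H3), they collapse in the limit to one subspace for each density $\theta$. The macroscopic freedom in a Schur decomposition therefore consists only in how quickly each part of the spectrum is used up. Whatever choice is made, the limiting triangle is the same. For the balanced ensemble of Section 2, this justifies the independent-triangle description of [1] at the level of bulk moments, with no rule for choosing the basis.

The results also give a null model for searches such as [5]. A large random network of this kind has no approximately triangular form in which the random part is concentrated on a chain, on a band of width $o(N)$, or on separate macroscopic modules. Finding such a form is therefore evidence against this model of the weights.

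Several questions remain open. The theorems say nothing about structures of dimension $o(N)$, such as the strongly amplified population mode of [1]. For the same reason, we obtain stationary amplification in every ordering only for $B=0$ and $R<1/4$: for larger $R$ we have not excluded a few modes that dominate at long times. Populations with unequal variances are not covered. Finally, the volume gain in (11) is only logarithmic in the ratio of scales, so convergence may be slow in networks of realistic size.

## Appendix A. Mixing for non-Gaussian weights

Norm bounds for left and right multiplication by random matrices are central to the theory of quantum expanders [19, 20] and to Hayes's approach to the Peterson–Thom conjecture [21]. We use them here to control Schur blocks.

### A.1. Comparison with Gaussian weights

Let $Y=Y_0+\sum_aY_a$ be a self-adjoint matrix of dimension $D$, with $Y_0$ deterministic and the $Y_a$ independent, centred and self-adjoint. Suppose $\|Y_a\|\le b$, and put
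$$\sigma^2=\|\mathbb E(Y-Y_0)^2\|,\qquad \sigma_*^2=\sup_{\|v\|=\|v'\|=1}\mathbb E|\langle v,(Y-Y_0)v'\rangle|^2 .$$
The spectrum universality theorem of [14] compares $Y$ with a Gaussian matrix of the same mean and covariance. With probability at least $1-De^{-s}$, their spectra are within Hausdorff distance
$$C\big(\sigma_*s^{1/2}+b^{1/3}\sigma^{2/3}s^{2/3}+bs\big). \tag{13}$$

Apply this to a self-adjoint test operator of degree one. Its random part is a sum of terms $a\otimes X\otimes1$ and $a'\otimes1\otimes X^{\mathsf T}$ and their adjoints. Thus $D=O(N^2)$, $b=O(b_N)$ and $\sigma=O(1)$. A partial trace of a rank-one contraction has Frobenius norm at most one, so $\sigma_*=O(N^{-1/2})$. With $s=5\log N$, the bound (13) tends to zero and the failure probabilities are summable.

Almost surely, then, the spectra for $X_N$ and $G_N$ approach each other for all such operators with rational coefficients. The linearisation theorem of Haagerup and Thorbjørnsen [22] states that spectral inclusion for all these linear pencils yields a $*$-homomorphism between the generated $C^*$-algebras, sending generators to generators. Apply it in the algebra of bounded sequences modulo sequences that tend to zero in norm. This proves (3).

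By polynomial approximation, (3) also holds for test operators built from continuous functions of self-adjoint polynomials in $X$ and $X^{\mathsf T}$.

### A.2. Two estimates for the Gaussian Schur form

By (7), it suffices to prove (8) in $\mathcal M$ for $f_i=E(\Omega_i)-E(\Omega_{i-1})$. Here $\Omega_0\subset\dots\subset\Omega_k$ are conjugation-symmetric sets whose boundaries have area zero. We may assume $t>0$.

Take a real Schur form of $G=G_N$, ordered along these sets. Given the basis and the diagonal blocks, which have size one or two, the entries above those blocks are i.i.d. $\mathcal N(0,1/N)$ [7]. Let $\hat F_i$ project onto the invariant subspace for $\Omega_i$, and put $\hat f_i=\hat F_i-\hat F_{i-1}$. By the circular law, $\operatorname{tr}\hat f_i\to\tau(f_i)$ almost surely.

For a real matrix $Y$ and self-adjoint $a_1,\dots,a_k$, define a self-adjoint operator $\mathcal A(Y;a)$ on $M_N(\mathbb C)^k$. Its diagonal blocks are zero, and for $i<j$ its $(i,j)$ block is
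$$\xi\mapsto c_{ij}\big(a_iYa_j\,\xi\,a_jY^{\mathsf T}a_i-\operatorname{tr}(a_j\xi a_j)\,a_i^2\big).$$

**First estimate.** Almost surely,
$$\limsup_N\|\mathcal A(G;\hat f)\|\le Ct\bar c. \tag{14}$$

We use Pisier's decoupling and moment comparison [19]. Condition on the Schur basis and the diagonal blocks. The blocks of $\mathcal A(G;\hat f)$ are
$$c_{ij}\big(G_{ij}\otimes G_{ij}-\mathbb E\,G_{ij}\otimes G_{ij}\big),$$
where the $G_{ij}$ with $i<j$ are independent Gaussian blocks and $G_{ji}:=G_{ij}^{\mathsf T}$.

Replace the expectations by an independent copy, using Jensen's inequality, and rotate the two copies by $45^\circ$. This bounds each $L^{2r}$ norm of $\|\mathcal A\|$ by twice that of $\|M\|$. Here $M=(c_{ij}V_{ij}\otimes V'_{ij})$, and $V,V'$ are independent copies of the array $(G_{ij})$.

Expand $\mathbb E\operatorname{Tr}M^{2r}$ over closed paths of block indices. By Wick's formula, the expected trace of each word in $V$ is nonnegative. The expected trace of each word in $V'$ is at most $N\,\mathbb E\max\|V'_{ij}\|^{2r}$. Hence
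$$\mathbb E\operatorname{Tr}M^{2r}\le N^2\;\mathbb E\max_{i,j}\|V'_{ij}\|^{2r}\;\mathbb E\big\|(c_{ij}V_{ij})\big\|^{2r}.$$

Take $r=\lceil\log N\rceil$. A symmetric Gaussian matrix with independent entries of variances $v_{ab}$ has expected norm at most $C\max_a(\sum_bv_{ab})^{1/2}+C\max_{a,b}(v_{ab}\log N)^{1/2}$ [23]. By Gaussian concentration, the same bound holds in $L^{2r}$. For large $N$, the two expectations above are therefore at most $(C\sqrt t)^{2r}$ and $(C\sqrt t\,\bar c)^{2r}$. Markov's inequality and the Borel–Cantelli lemma give (14).

**Second estimate.** Fix $\rho>0$. Almost surely, for large $N$, each compression $Y$ of $G$ to some $\hat F_i$ or $1-\hat F_i$ satisfies
$$\|(z-Y)^{-1}\|\le C_\rho\qquad\text{whenever }\operatorname{dist}(z,\operatorname{spec}Y)\ge\rho. \tag{15}$$

We first check that the diagonal blocks are nearly normal. Write a block of size two as
$$\begin{pmatrix}x+u&v+s\\ v-s&x-u\end{pmatrix}.$$
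Its eigenvalues are $x\pm iy$, where $y^2=s^2-u^2-v^2$. The Jacobian of the block Schur decomposition depends only on the eigenvalues [7]. Given them, the pair $(u,v)$ therefore has density proportional to
$$(y^2+u^2+v^2)^{-1/2}\,e^{-2N(u^2+v^2)}.$$
This is a Gaussian density times a decreasing function of the radius. So the block diagonal is, almost surely, within $o(1)$ in norm of a normal matrix with the same eigenvalues.

Now cut the Schur basis into $L$ consecutive groups of nearly equal size, without splitting any block. Within each group the Gaussian part has norm at most $C/\sqrt L$. For large $L=L(\rho)$, the part of $Y$ within groups has resolvent bounded by $2/\rho$. The remainder is bounded in norm and strictly triangular in $L$ blocks. The Neumann series therefore terminates after $L$ terms, which proves (15).

### A.3. Replacing Schur projections by continuous functions

The projections $\hat f_i$ are not continuous functions of $G$, so (3) does not apply to (14) directly. We replace them as follows.

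Fix $\delta>0$. Choose finite unions of disjoint closed squares $K_i\subset\operatorname{int}\Omega_i$ and $K_i'\subset\operatorname{int}\Omega_i^c$, each missing $\mu$-mass at most $\delta/2$ of its set. Hilbert's lemniscate theorem [24] provides polynomials $\phi_i,\psi_i$ with
$$\max_{K_i}|\phi_i|<1<\inf_{\Omega_i^c}|\phi_i|,\qquad \max_{K_i'}|\psi_i|<1<\inf_{\Omega_i}|\psi_i| .$$
For an integer $n$, define
$$y_i(Y)=\big|\phi_i(Y)^n\big|^2+\big|\psi_{i-1}(Y)^{*n}\big|^2,\qquad a_i(Y)=\big(1-y_i(Y)/\delta\big)_+ .$$

*In the Gaussian model.* Let $Y$ be the compression of $G$ to $1-\hat F_i$. Write $\phi_i(Y)^{-n}$ as a Cauchy integral over a level curve $|\phi_i|=s$, with $1<s<\inf_{\Omega_i^c}|\phi_i|$. By (15), there is an $n$, independent of $N$, beyond which $\|\phi_i(Y)^{-n}\|\le1$. Since
$$(1-\hat F_i)\,\phi_i(G)^n=\phi_i(Y)^n\,(1-\hat F_i),$$
we get $1-\hat F_i\le|\phi_i(G)^n|^2$. The adjoint argument gives $\hat F_{i-1}\le|\psi_{i-1}(G)^{*n}|^2$.

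Thus $1-\hat f_i\le y_i(G)$, and so $\|(1-\hat f_i)a_i(G)\|\le\sqrt\delta$. Up to an error $O_{k,c}(\sqrt\delta)$, the operator $\mathcal A(G;a(G))$ is therefore $\mathcal A(G;\hat f)$ composed on both sides with the contraction $(\xi_i)\mapsto(a_i\xi_ia_i)$. Now (14) and (3) give
$$\limsup_N\|\mathcal A(X;a(X))\|\le Ct\bar c+O_{k,c}(\sqrt\delta). \tag{16}$$

*In the limit.* By Lemma 4(a), the compressions of $w$ to $E(K_i)$ and to $1-E(\mathbb C\setminus K'_{i-1})$ are DT operators. Their spectra lie in $K_i$ and $K'_{i-1}$. Let $e$ be the meet of these two projections and $f_i$. Then $\tau(f_i-e)\le\delta$, and the spectral radius formula gives $\|e\,y_i(w)\,e\|\le\delta^2$ for large $n$.

Since $0\le1-a_i\le\min(1,y_i/\delta)$, it follows that $\|(1-a_i(w))f_i\|_2^2\le2\delta$. Hence $a_i(w)\xi_ia_i(w)\to\xi_i$ in $2$-norm as $\delta\to0$.

Evaluate the quadratic form of the operator in (16) on matrices representing the $\xi_i$. Pass to the limit along $\omega$, and then let $\delta\to0$. This proves (8). ∎

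## Appendix B. Volume of eigenspaces in a thin layer

We prove Lemma 6. Put $Q_i=Q(\beta_i)$ and
$$t=\tau(Q_i)=\frac{\epsilon h^2}{\pi m^2}.$$
Call a pair *far* if $d_{ij}\ge4$. For far pairs, $c_{ij}=\epsilon/(\pi t\,d_{ij}^2)$. The error allowed in (9) is $O(\epsilon m^2t)$. Constants are absolute unless they carry the subscript $m$.

### B.1. Overlaps of distant eigenspaces

Proposition 5 needs conjugation-symmetric layers, so we set
$$F_i=Q\Big(\bigcup_{l\le i}(\beta_l\cup\bar\beta_l)\Big),\qquad f_i=F_i-F_{i-1},\qquad Z=HF_{m^2}.$$
The kernel $|z-z'|^{-2}$ is integrable over two adjacent squares. By (6) and scaling,
$$\|F_{j-1}Q_j\|_2^2\le C_m\,\epsilon\,t. \tag{17}$$
By (5), we have $\|(Z-z_i)Q_i\|\le h/m$ for small $\epsilon$.

For $i<j$, let $Y_{ij}=Q_iZ(1-Q_i)Q_j$. Lemma 4(a), applied on $Q(\beta_i\cup\beta_j)$, gives $\|Y_{ij}\|\le2\sqrt{2t}$. Invariance of $Q_i$ and $Q_j$ gives
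$$Y_{ij}=Q_iQ_j\,(ZQ_j)-(ZQ_i)\,Q_iQ_j .$$
Consequently,
$$\|Y_{ij}-(z_j-z_i)Q_iQ_j\|\le\frac{2h}m\,\|Q_iQ_j\| .$$
For far pairs, this implies
$$\|Q_iQ_j\|\le\frac{C\sqrt\epsilon}{d_{ij}},\qquad \|Y_{ij}-(z_j-z_i)Q_iQ_j\|\le\frac{C\sqrt t}{d_{ij}}. \tag{18}$$

Next, decompose
$$Y_{ij}=Q_i\,\big[F_iZ(1-F_i)\big]\,Q_j+\big[Q_iZ(1-Q_i)\big]\,F_iQ_j .$$
Both bracketed operators have norm at most $C_m\sqrt t$, by Lemma 4(a). Using (17) and $Q_l=f_lQ_l+F_{l-1}Q_l$, we obtain
$$\|Y_{ij}-Q_if_iwf_jQ_j\|_2\le C_m\sqrt\epsilon\,t. \tag{19}$$

Put $\xi_i=f_ip_if_i$. By (17), $\tau(\xi_i)=\tau(p_i)+O_m(\epsilon t)$. Also $\tau(\xi_i^2)\le t$. Multiply the operators in (18) and (19) by $p_i$ on the left and by $p_j$ on the right, and take squared $2$-norms. For far pairs,
$$|z_i-z_j|^2\,\tau(p_ip_j)=\tau(\xi_iw\xi_jw^*)+O(t^2/d_{ij})+O_m(\sqrt\epsilon\,t^2).$$

Multiply by $c_{ij}$, sum over far pairs, and apply (8). Here $\tau(f_i)=2t$ and $\bar c=O(\epsilon/t)$. Moreover, $\sum_{j\ne i}d_{ij}^{-3}$ is bounded independently of $m$. For $\epsilon\le\epsilon_0(m)$, we conclude that
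$$\sum_{i<j\ \mathrm{far}}\tau(p_ip_j)=\sum_{i<j}c_{ij}\,\tau(p_i)\tau(p_j)+O(\epsilon m^2t). \tag{20}$$

### B.2. From overlaps to volume

Nearby eigenspaces need separate treatment, because (18) does not bound their overlaps in norm. Write the Gram operator of the $Q_i$ as
$$\Gamma=1+K+S,$$
where $K$ contains the far blocks and $S$ the other off-diagonal blocks. By (18) and (17),
$$\|K\|\le C_m\sqrt\epsilon,\qquad \|S\|_1\le C_m\sqrt\epsilon\,t .$$
A subscript $p$ will denote compression to $p=\bigoplus p_i$.

For positive $A$ and positive invertible $A'$, consider the Gaussian relative entropy
$$D(A\,\|\,A')=\tau(A'^{-1}A-1)-\log\Delta(A)+\log\Delta(A').$$
It is nonnegative and decreases under compression. To see this, use a block triangular congruence to reduce to $A'=1$. The two claims then follow from $x-1\ge\log x$ and from Fischer's inequality $\Delta(A)\le\Delta(A_p)\Delta(A_{1-p})$.

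Thus $D_p:=D(\Gamma_p\,\|\,1+K_p)$ satisfies $0\le D_p\le D_1$, where $D_1$ is its value for $p_i=Q_i$. By definition,
$$J(p_1,\dots,p_{m^2})=D_p-\tau\log(1+K_p)-\tau\big((1+K_p)^{-1}S_p\big).$$
The operators $1$, $K_p$ and $S_p$ occupy disjoint sets of blocks, so $\tau(K_p)=\tau(S_p)=\tau(K_pS_p)=0$. Expanding in $K_p$ gives
$$J(p_1,\dots,p_{m^2})=D_p+\sum_{i<j\ \mathrm{far}}\tau(p_ip_j)+O_m(\epsilon^{3/2}t). \tag{21}$$

It remains to bound $D_1$. Take $p_i=Q_i$ in (6). There are $O(m^2)$ pairs that are not far, and each contributes $O(\epsilon t)$. Each far pair contributes $c_{ij}t^2+O(\epsilon t/d_{ij}^3)$. Hence
$$J(Q_1,\dots,Q_{m^2})\le\sum_{i<j}c_{ij}t^2+O(\epsilon m^2t).$$
Comparing this with (20) and (21) gives $D_1=O(\epsilon m^2t)$, for $\epsilon\le\epsilon_0(m)$. The same bound holds for every $D_p$. Equations (20) and (21) now give (9). ∎
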